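# A Trichotomy for Embedded Self-Prediction with Locally Lipschitz Combining Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a reinforcement learning (RL) agent can accurately predict its own future. In the embedded self-prediction (ESP) model of Lin, Lam and Fern, an agent ranks actions by applying a combining function to generalized value functions of its own greedy policy. We classify every fixed, locally Lipschitz combining function by how hard this circular requirement is to meet in finite discounted environments. For a monotone function of one linear form, it suffices to solve one MDP. For a valley-shaped function of one linear form, it suffices to solve linearly many zero-sum games, and under a mild regularity condition such games reduce back to the problem. For every other function, a deterministic solution can fail to exist, deciding whether one exists is NP-hard, and finding a randomized one is PPAD-hard. These lower bounds hold at every rational discount in $(0,1)$ and at a small constant accuracy. We also prove hardness when a combining function with a fixed Lipschitz bound is learned from rewards.

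## 1 Introduction

An agent that justifies a choice by describing what will happen next is only as credible as that description. The ESP model (Lin et al., 2021) computes action values from such descriptions. It predicts the future accumulation of meaningful features using generalized value functions (GVFs) (Sutton et al., 2011), and passes the predictions through a non-linear combining function, or *combiner*. The predictions must be accurate for the policy that they themselves induce.

Lin et al. point out that this circularity could make training hard. Their convergence theorem avoids the difficulty through an expressiveness assumption, Bellman sufficiency, under which the agent becomes optimal. Explanations are also needed for agents that are not optimal, and their case studies use explanations to find flaws. We therefore ask whether the guarantee of accurate self-prediction can be kept when the guarantee of optimality is given up.

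Our first contribution is an answer for every fixed, locally Lipschitz combiner. Deterministic self-prediction is possible in all finite environments exactly when the combiner is a quasi-convex function of a single linear form. For every other combiner, even randomized and approximate self-prediction is PPAD-hard. The hard cases include $\min(z_1,z_2)$ and the one-feature combiner $-|z|$. Our second contribution is an algorithm for all the solvable cases, which shows that self-prediction with a combiner such as $|z|$ is equivalent to solving zero-sum stochastic games.

Our third contribution extends the lower bounds to a learned Lipschitz combiner. Finding a stationary point of training is PPAD-hard, and reaching small loss is NP-hard even when a model with zero loss exists. Finally, we show that the smooth combiners that always admit deterministic self-prediction give only rescaled linear explanations.

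**In Defense of Fixed Combiners.** The ESP model learns its combiner, so fixing one may seem to change the problem. However, the GVF update never sees the reward. Its task is to make the GVFs self-predicting for whichever combiner it is given, and our lower bounds apply to all combiners near the fixed one. Section 3 shows that rewards can force training into such a neighborhood. Combiners are also fixed when a designer supplies them or moves them to a new environment.

## 2 Self-Predicting Policies

An *environment* has a finite state set $S$, finitely many actions in each state, transition probabilities $T(s,a,s')$, features $F(s,a)\in\mathbb R^n$, and a discount $\gamma\in(0,1)$. With probability $1-\sum_{s'}T(s,a,s')$ the episode ends. In computational statements, all of these data are rational and given explicitly. Policies are stationary and may be randomized. The GVF $Q_F^\pi$ of a policy $\pi$ is the fixed point of the contraction
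$$B_F^\pi[Q](s,a)=F(s,a)+\gamma\sum_{s',a'}T(s,a,s')\,\pi(a'|s')\,Q(s',a').$$

**Self-Prediction.** An ESP model consists of a GVF table $\hat Q_F$, a combiner $\hat C:\mathbb R^n\to\mathbb R$, and a policy $\pi$ that is greedy for $\hat Q=\hat C\circ\hat Q_F$. Its explanations describe the agent's actual future when $\hat Q_F=Q_F^\pi$.

**Definition 1 (Self-Predicting Policy).** The *shortfall* of $\pi$ at $s$ under a combiner $C$ is
$$\max_a C(Q_F^\pi(s,a))-\sum_a\pi(a|s)\,C(Q_F^\pi(s,a)).$$
The policy is *$\epsilon$-self-predicting* if every shortfall is at most $\epsilon$, and *self-predicting* if every shortfall is zero.

If an ESP model satisfies $|\hat C(\hat Q_F(s,a))-C(Q_F^\pi(s,a))|\le\epsilon/2$ for all $a$, its shortfall at $s$ is at most $\epsilon$. Lower bounds on shortfall thus apply to models with approximately correct GVFs and a combiner close to $C$.

For continuous $C$, a randomized self-predicting policy always exists. Indeed, $Q_F^\pi$ is continuous in $\pi$, so Kakutani's theorem applies to the map from $\pi$ to the set of policies greedy for $C\circ Q_F^\pi$.

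**Greedy Backups.** With the combiner fixed, the idealized GVF update of Lin et al. is $Q^{t+1}=B_F^{\pi_t}[Q^t]$, where $\pi_t$ is deterministic and greedy for $C\circ Q^t$. We call these *greedy backups*.

**Zero-Sum Games.** A scalar reward $r$ and a set $U\subseteq S$ of maximizing states define a turn-based zero-sum game. Solving it means computing the unique solution $q_U$ of the equations of Shapley (1953):
$$q(s,a)=r(s,a)+\gamma\sum_{s'\in U}T(s,a,s')\max_{a'}q(s',a')+\gamma\sum_{s'\notin U}T(s,a,s')\min_{a'}q(s',a').\tag{1}$$

## 3 ESP Model Training: A Trichotomy

A function $\varphi:\mathbb R\to\mathbb R$ has a *peak* if $\varphi(t_1)>\max\{\varphi(t_0),\varphi(t_2)\}$ for some $t_0<t_1<t_2$. Having no peak is the same as being quasi-convex.

**Definition 2 (Combiner Types).** A combiner is a *ridge* if $C(z)=\varphi(w\cdot z)$ for some $w\ne0$. It is a *monotone ridge* if $\varphi$ can be taken non-decreasing, and a *valley ridge* if $\varphi$ has no peak and is not monotone. Every other combiner is *reversing*.

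A reversing combiner is therefore either a ridge with a peak or not a ridge at all.

**Theorem 1.** *Let $C:\mathbb R^n\to\mathbb R$ be locally Lipschitz.*

*(i) If $C$ is a monotone ridge, every environment has a deterministic self-predicting policy, obtained by solving one MDP. Greedy backups that break ties toward larger $w\cdot Q$ eventually produce only self-predicting policies.*

*(ii) If $C$ is a valley ridge, every environment has a deterministic self-predicting policy, obtained by solving at most $|S|+1$ zero-sum games. Greedy backups can cycle without reaching one. If $\varphi$ is strictly increasing on one interval and strictly decreasing on another, then every zero-sum game can be solved by finding a self-predicting policy in one environment with the same transitions and discount.*

*(iii) If $C$ is reversing and $\gamma\in(0,1)$ is rational, there is an $\epsilon=\epsilon(C,\gamma)>0$ for which the following hold, using two actions per state and features from a fixed finite set.*

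- *(a) Some environment with at most two states has no deterministic $\epsilon$-self-predicting policy.*
- *(b) It is NP-hard to distinguish environments with a deterministic self-predicting policy from those in which every deterministic policy has shortfall above $\epsilon$ in at least an $\epsilon$ fraction of the states.*
- *(c) Finding an $\epsilon$-self-predicting policy, with randomization allowed, is PPAD-hard.*

Appendix A gives the algorithm for (ii), and Appendix B proves the theorem. The extra condition in (ii) is automatic if $\varphi$ is continuously differentiable or piecewise linear. Part (iii) needs no computability assumption, since its reductions use only finitely many rational constants that depend on $C$ and $\gamma$.

The reductions in (i) and (ii) take polynomial time if $w$ is rational and values of $\varphi$ at rationals can be compared in polynomial time. Case (i) is then solved by linear programming. Case (ii) is polynomial for each fixed $\gamma$, because zero-sum games are (Hansen et al., 2013). When $\gamma$ is part of the input and the extra condition holds, case (ii) is polynomial-time equivalent to solving these games.

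**Valleys versus Peaks.** A valley always favors the highest or the lowest prediction. Raising predictions can only move it from the lowest to the highest, which raises predictions further. This monotone process must stop. A peak responds to higher predictions by choosing the lower one, so a state can act as a logical inverter. A combiner that is not a ridge weighs the features differently in two regions, and two states placed in these regions also form an inverter.

**Learned Combiners.** Now add a reward $R$, a reward discount $\beta$, and the Bellman operator $B[Q](s,a)=R(s,a)+\beta\sum_{s'}T(s,a,s')\max_{a'}Q(s',a')$. Let $\|\cdot\|$ be the $L^2$ norm for a replay distribution $\nu$ with full support on state-action pairs. The ESP-DQN algorithm of Lin et al. regresses the GVFs toward $B_F^\pi[\hat Q_F]$ and the combiner's output toward $B[\hat Q]$. We consider two goals for this process.

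The first is for both updates to come to rest. A pair $(\hat C,\pi)$ with $L$-Lipschitz $\hat C$ is *$\epsilon$-stationary* if $\pi$ is $\epsilon$-self-predicting for $\hat C$, and $\hat C$ minimizes $\|C'\circ Q_F^\pi-B[\hat C\circ Q_F^\pi]\|^2$ to within $\epsilon$ among $L$-Lipschitz functions $C'$. The second goal is a small *training loss*
$$\|\hat Q_F-B_F^\pi[\hat Q_F]\|^2+\|\hat Q-B[\hat Q]\|^2,$$
where the model may resolve ties between greedy actions in any way.

**Theorem 2.** *Fix rational $\gamma\in(0,1)$, $\beta\in[0,1)$ and $L\ge1$. There is an $\epsilon>0$ such that the following hold for MDPs with one feature.*

- *(a) For uniform $\nu$, some MDP has no $\epsilon$-stationary pair with a deterministic policy. Finding an $\epsilon$-stationary pair is PPAD-hard on a family of MDPs that all have one.*
- *(b) Given an MDP and $\nu$, it is NP-hard to distinguish two cases. In the first, some model with a $1$-Lipschitz combiner and a deterministic policy has zero training loss. In the second, every model with an $L$-Lipschitz combiner has loss above $\epsilon$, even with a randomized policy.*

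The proof is in Appendix C. By part (a), without an expressiveness assumption a deterministic agent may have no stationary point to converge to. By part (b), exact representability does not suffice for polynomial-time training unless P = NP. Part (b) relies on ties between optimal actions. If the optimal policy is unique, a zero-loss model must use that policy and its GVFs, which are easy to compute.

These results do not conflict with the theorem of Lin et al., which concerns Bellman-sufficient hashed combiners. We leave open whether sampled updates with decreasing step sizes always converge for valley ridges.

## 4 Consequences for Contrastive Explanations

To explain a preference for a GVF vector $x$ over $y$, Lin et al. use the integrated gradient weights (Sundararajan et al., 2017)
$$\theta(x,y)=\int_0^1\nabla C(y+t(x-y))\,dt.$$
Feature $i$ contributes $\theta_i(x,y)(x_i-y_i)$. The minimal sufficient explanation (MSX) collects the largest positive contributions until they outweigh all negative ones. A linear combiner uses the same weights in every comparison, while a non-linear one can vary their proportions.

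**Corollary 1.** *Let $C$ be continuously differentiable. If two of its weight vectors are linearly independent, Theorem 1(iii) applies to $C$. If every environment has a deterministic self-predicting policy for $C$, there is a vector $w$ such that every strict preference has the same MSX as under the linear combiner with weights $w$ or $-w$.*

*Proof.* For a ridge, $\theta(x,y)=cw$ with $c=\int_0^1\varphi'(w\cdot(y+t(x-y)))\,dt$. This gives the first claim. Under the second hypothesis, $C$ is a ridge by Theorem 1. A strict preference has $c\,w\cdot(x-y)=C(x)-C(y)>0$, so $c\neq0$. Dividing all contributions by $|c|$ leaves the MSX unchanged. ∎

Thus two explanations with non-parallel weights certify that a combiner belongs to the hard class.

## 5 Related Work

Linear combiners with known weights are the setting of reward decomposition (Juozapaitis et al., 2019). Theorem 1(i) is standard and is included for completeness. Multi-objective Q-learning applies fixed non-linear combiners to vector values (Van Moffaert et al., 2013), and non-linearity is known to break the usual Bellman argument (Roijers et al., 2013). Mertens et al. (2026) discuss non-linear utilities for successor features. A self-predicting policy is an equilibrium between an agent's selves, as in time-inconsistent control (Strotz, 1955; Björk and Murgoci, 2014). We know of no earlier classification of combiners by existence or complexity.

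The closest lower bounds show that stationary equilibria of turn-based general-sum stochastic games are PPAD-hard to compute (Daskalakis et al., 2023; Jin et al., 2023; see also Hansen and Nie, 2025). They simulate circuit gates by states. Our construction for non-ridges embeds a game of this kind, with two gradients acting as the players. The ridge cases need different arguments, since parallel gradients give only zero-sum games. They yield hardness with a single feature and locate the boundary of the hard class.

Our inverter networks are a variant of the threshold games of Papadimitriou and Peng (2021), and we reduce to them from Pure-Circuit as Deligkas et al. (2022) do. Their Boolean version is the kernel problem (Chvátal, 1973). We move GVFs to chosen regions by potential-based shaping (Ng et al., 1999). The valley algorithm follows the pattern of monotone best responses (Topkis, 1979).

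## 6 Case Studies

Three small examples address the following questions: 1) How large can the unavoidable GVF error be? 2) Do monotonicity and concavity help? 3) Can backups fail when a solution exists?

**Tracking a Target.** Let $C(z)=-|z|$. A single state has an action *stop*, which has feature $-1$ and ends the episode, and an action *stay*, which has feature $1$ and returns to the state. If the agent stops, the GVF of *stay* is $1-\gamma$, so it prefers staying by $\gamma$. If it stays, that GVF is $1/(1-\gamma)$, so it prefers stopping by more than $\gamma$. Every table therefore misses the GVF of its own deterministic greedy policy by at least $\gamma/2$ in some entry.

**Balancing Two Features.** Let $C(z)=\min(z_1,z_2)$ and $\gamma=1/2$. In states $A$ and $B$, *stop* ends the episode and *go* moves to the other state. The *stop* features are $(0,0)$ at $A$ and $(6,0)$ at $B$, so stopping has value $0$. The *go* features are $(-2,4)$ at $A$ and $(2,-1)$ at $B$. Although $C$ is monotone and concave, every deterministic policy has a shortfall of at least $1$.

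| Policy at $(A,B)$ | Deviating state | GVF of *go* there | Shortfall |
|---|---|---|---|
| stop, stop | $A$ | $(1,\,4)$ | $1$ |
| go, stop | $B$ | $(5/2,\,1)$ | $1$ |
| go, go | $A$ | $(-4/3,\,14/3)$ | $4/3$ |
| stop, go | $B$ | $(2,\,-1)$ | $1$ |

**Avoiding a Target.** Let $C(z)=|z|$ and $\gamma=1/2$. Each of two states has actions with features $+1$ and $-1$, both leading to the other state. Start from the table with rows $(2,0)$ and $(0,-2)$. Each greedy backup swaps the rows, and neither resulting policy is self-predicting. Algorithm 1 returns the self-predicting policy that always chooses $-1$.

## 7 Summary

We classified fixed, locally Lipschitz combiners by the difficulty of self-prediction. Monotone ridges lead to MDPs, valley ridges lead to zero-sum games, and all others lead to PPAD-hard problems. Learning a Lipschitz combiner does not remove the difficulty. These are worst-case results. In particular, Theorem 1(iii) needs environments with cycles, since acyclic ones are solved by backward induction. A guarantee for general combiners must therefore restrict the environment, the features or the reward, and finding useful restrictions weaker than Bellman sufficiency is a natural next step.

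## Appendix A: Pseudo-Code for Valley Ridges

**Algorithm 1.** The input is an environment and $C(z)=\varphi(w\cdot z)$, where $\varphi$ has no peak.

1. Set $r=w\cdot F$ and $U=\emptyset$.
2. Compute $q_U$ from (1). For each state $s$, let $l_s=\min_aq_U(s,a)$ and $h_s=\max_aq_U(s,a)$.
3. If some $s\notin U$ has $\varphi(h_s)>\varphi(l_s)$, add it to $U$ and return to step 2.
4. Output a policy that picks an action attaining $h_s$ at each $s\in U$, and one attaining $l_s$ elsewhere.

## Appendix B: Proof of the Trichotomy

We first analyze the algorithm and then build the environments used in the lower bounds.

**Lemma 1.** *Algorithm 1 solves at most $|S|+1$ games and outputs a self-predicting policy.*

*Proof.* Each repetition enlarges $U$, which bounds the number of games. The right side of (1) is a monotone contraction in $q$ and is non-decreasing in $U$. Hence $q_U$, $l_s$ and $h_s$ never decrease during the run.

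For the output policy $\pi$, the final $q_U$ solves the evaluation equations of $\pi$, so $w\cdot Q_F^\pi=q_U$. Since $\varphi$ has no peak, the best action value at $s$ is $\max\{\varphi(l_s),\varphi(h_s)\}$. If $s\notin U$, the stopping rule shows that $\pi$ attains it.

If $s\in U$, let $l$ and $h$ be its two values when it was added. Then $\varphi(h)>\varphi(l)$, and both $h$ and $l_s$ lie in $[l,h_s]$. Therefore $\varphi(h)$ and $\varphi(l_s)$ are both at most $\max\{\varphi(l),\varphi(h_s)\}$. The first bound forces this maximum to equal $\varphi(h_s)$. The second then gives $\varphi(l_s)\le\varphi(h_s)$, so $\pi$ is greedy at $s$. ∎

Fix $\gamma$ and let $\kappa=1/10$. A *relay* of length $k$ consists of points $x_i,y_i\in\mathbb R^n$ and signs $\sigma_i$ for $i=1,\dots,k$, together with numbers $0<\rho<\min\{\gamma,1/2\}$ and $\mu>0$. Indices are taken modulo $k$. Writing $d_i=x_i-y_i$ and $D=\max_i|d_i|$, we require
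$$\sigma_i\operatorname{sgn}(t)\,\big[C(x_i+\rho t\,d_{i-1}+\xi)-C(y_i)\big]\ge\mu\qquad\text{whenever }\kappa\le|t|\le1,\ |\xi|\le2\rho^2D.\tag{2}$$

**Lemma 2.** *A locally Lipschitz combiner has a relay with rational $x_i,y_i,\rho$ in each of the following cases.*

1. *A ridge with a peak has one with $k=1$ and $\sigma_1=-1$.*
2. *A valley ridge has one with $k=1$ and $\sigma_1=+1$.*
3. *A non-ridge has one with $k=2$ and $(\sigma_1,\sigma_2)=(-1,+1)$.*

*Proof.* Write $\xi=2\rho^2D\xi'$. The left side of (2) is continuous in all its arguments, and $(t,\xi')$ ranges over a fixed compact set. It thus suffices to make it positive for some real parameters. Nearby rational parameters then work with some $\mu>0$.

*Case 1.* Normalize $|w|=1$ and let $t_0<t_1<t_2$ form a peak. Let $N$ be the set of points of $[t_0,t_2]$ at which $\varphi'$ is zero or undefined. Since $\varphi$ is Lipschitz there, $\varphi(N)$ has measure at most $\int_N|\varphi'|=0$. Choose a level $c\notin\varphi(N)$ strictly between $\max\{\varphi(t_0),\varphi(t_2)\}$ and $\varphi(t_1)$.

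Choose $u\in(t_0,t_1)$ with $\varphi(u)=c$, and let $v$ be the first point after $t_1$ with $\varphi(v)=c$. Then $\varphi'(v)<0$. For $x_1=vw$ and $y_1=uw$, the bracket in (2) equals
$$\rho t\,(v-u)\,\varphi'(v)+o(\rho)$$
as $\rho\to0$, uniformly in $t$ and $\xi$. A small $\rho$ gives the claim.

*Case 2.* If neither $\varphi$ nor $-\varphi$ has a peak, then $\varphi$ is monotone. So $-\varphi$ has a peak, and we apply Case 1 to $-C$.

*Case 3.* By Rademacher's theorem, $C$ is differentiable almost everywhere. If all its gradients were multiples of one $w\ne0$, its mollifications, and hence $C$, would be constant in directions orthogonal to $w$. This would make $C$ a ridge. Hence $C$ has linearly independent gradients $g_1,g_2$ at some points of differentiability $x_1,x_2$. Choose $u_1,u_2$ with
$$g_1\cdot u_1=g_2\cdot u_2=0,\qquad g_1\cdot u_2=-1,\qquad g_2\cdot u_1=1.$$
Fix an admissible $\rho$ with $2\rho\max_i|u_i|\max_i|g_i|\le\kappa/2$, and put $y_i=x_i-\eta u_i$. As $\eta\downarrow0$, the bracket in (2) equals
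$$\sigma_i\eta\rho t+g_i\cdot\xi+o(\eta),$$
uniformly in $t$ and $\xi$. Since $|g_i\cdot\xi|\le\eta\rho\kappa/2$, a small $\eta$ gives the claim. ∎

**Relay Environments.** Give each state $s$ a type $i$, a threshold $\tau_s\in\{1/4,1/2,3/4\}$, and two input states of type $i-1$, which may coincide. The state has two actions.

- *Stop* has feature $y_i$ and ends the episode.
- *Go* has feature $x_i-\rho(y_{i-1}+\tau_sd_{i-1})$. With probability $\rho/\gamma$ it moves to a uniformly chosen input, and otherwise it ends the episode.

For a policy $\pi$, let $p_s=\pi(\mathrm{go}|s)$ and let $m_s$ be the mean of $p$ over the two inputs of $s$. Let $\mathcal Q$ be the set of tables with $Q(s,\mathrm{stop})=y_i$ and $|Q(s,\mathrm{go})-x_i|\le2\rho D$ at every state $s$ of each type $i$.

**Lemma 3.** *Let $\pi$ be a policy, $Q\in\mathcal Q$, and $Q^+=B_F^\pi[Q]$. Then $Q^+\in\mathcal Q$. At every state $s$ of type $i$ with $|m_s-\tau_s|\ge\kappa$,*
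$$\sigma_i\operatorname{sgn}(m_s-\tau_s)\,\big[C(Q^+(s,\mathrm{go}))-C(Q^+(s,\mathrm{stop}))\big]\ge\mu.$$
*Both conclusions also hold with $Q_F^\pi$ in place of $Q^+$.*

*Proof.* At an input $s'$, the vector $\sum_a\pi(a|s')Q(s',a)$ is within $2\rho D$ of $y_{i-1}+p_{s'}d_{i-1}$. Therefore
$$Q^+(s,\mathrm{go})=x_i+\rho(m_s-\tau_s)d_{i-1}+\xi,\qquad|\xi|\le2\rho^2D.$$
As $\rho D+2\rho^2D\le2\rho D$, we have $Q^+\in\mathcal Q$, and (2) gives the inequality. The contraction $B_F^\pi$ preserves the nonempty closed set $\mathcal Q$, so its fixed point lies in $\mathcal Q$. Taking $Q=Q_F^\pi$ proves the last claim. ∎

**Inverter Networks.** In an inverter network, each node has two input nodes and a threshold $\tau\in\{1/4,1/2,3/4\}$. Repeated inputs and cycles are allowed. Suppose the nodes are assigned values in $[0,1]$. A node with value $p$ and mean input value $m$ is *correct* if
$$m\le\tau-\kappa\ \Rightarrow\ p\ge1-\kappa,\qquad\qquad m\ge\tau+\kappa\ \Rightarrow\ p\le\kappa.$$

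**Lemma 4.** *Let $C$ be reversing and locally Lipschitz, and let $\gamma$ be rational. An inverter network can be converted in polynomial time into a relay environment with at most two states per node, in which each policy assigns values to the nodes, such that the following hold.*

1. *A node whose states all have shortfall at most $\kappa\mu$ is correct.*
2. *Deterministic policies assign Boolean values.*
3. *If all network thresholds are $1/4$, every Boolean assignment making all nodes correct comes from a deterministic self-predicting policy.*

*Proof.* Take the relay from Lemma 2. Each node gets one state of each type, and its value is $p_s$ at its type-$k$ state. Its type-1 state has the node's threshold and reads the type-$k$ states of the input nodes. If $k=2$, its type-2 state has threshold $1/2$ and reads the node's own type-1 state twice. Claim 2 is immediate.

Whenever Lemma 3 gives a margin of $\mu$, a state with shortfall at most $\kappa\mu$ puts probability at most $\kappa$ on the worse action. Since $\sigma_1=-1$, the type-1 state obeys the two implications. Since $\sigma_2=+1$, a type-2 state passes on each of the conditions $p\le\kappa$ and $p\ge1-\kappa$. This proves claim 1.

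For claim 3, let all states of a node choose *go* exactly when its value is $1$. Every state then has $|m_s-\tau_s|\ge1/4$, and Lemma 3 shows that its chosen action is strictly greedy. ∎

We use two published hardness results.

**Pure-Circuit** (Deligkas et al., 2022). A circuit, possibly cyclic, has NOR and PURIFY gates, and each variable is an output of exactly one gate. It is PPAD-complete to assign values in $\{0,1,\bot\}$ subject to these rules. A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$. A PURIFY gate has one input and two outputs. At least one output is Boolean, and both equal the input if it is Boolean.

**Gap 3SAT** (Feige, 1998). For some $\delta>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment falsifies at least a $\delta$ fraction of the clauses. This holds when each clause has three variables and each variable occurs in exactly five clauses.

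### Proof of Theorem 1

*Part (i).* Let $q^*$ be the optimal Q-function for the reward $w\cdot F$ and discount $\gamma$. A policy $\pi$ that is greedy for $q^*$ has $w\cdot Q_F^\pi=q^*$, and is self-predicting because $\varphi$ is non-decreasing. With the stated tie-breaking, $w\cdot Q^t$ follows value iteration and converges to $q^*$. Hence $\pi_t$ is greedy for $q^*$ for all large $t$.

*Part (ii).* Lemma 1 gives existence and the number of games.

For cycling, take the relay with $k=1$ and $\sigma_1=+1$. Use two states with threshold $1/2$, each reading the other twice. Let $\pi$ be (go, stop) or (stop, go). By Lemma 3, the unique greedy policy after backing up any table in $\mathcal Q$ with $\pi$ is the other one of these policies. Starting from such a backup, the two policies alternate forever. The same lemma applied to $Q_F^\pi$ shows that neither is self-predicting.

Now take a game $(r,U)$, scaled so that $|r|\le1$. Fix rationals $t_+,t_-$ and $\eta>0$ such that $\varphi$ is strictly increasing on $[t_+-\eta,t_++\eta]$ and strictly decreasing on $[t_--\eta,t_-+\eta]$. Let $\Phi(s)=t_+$ on $U$ and $\Phi(s)=t_-$ elsewhere, and define
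$$F(s,a)=\frac{w}{|w|^2}\Big(\eta(1-\gamma)r(s,a)+\Phi(s)-\gamma\sum_{s'}T(s,a,s')\Phi(s')\Big).$$
Let $q^\pi$ be the Q-function of $\pi$ for $r$. Substitution in the evaluation equations gives
$$w\cdot Q_F^\pi(s,a)=\Phi(s)+\eta(1-\gamma)\,q^\pi(s,a),$$
and the last term has absolute value at most $\eta$. A self-predicting policy therefore uses only maximizers of $q^\pi(s,\cdot)$ on $U$ and only minimizers elsewhere. Thus $q^\pi$ solves (1).

*Part (iii).* Let $\epsilon=\min\{\kappa\mu,\delta/65\}$. We apply Lemma 4 to three networks.

(a) Take one node with threshold $1/2$ that reads itself twice. Neither Boolean value makes it correct.

(b) On Boolean values, a correct node with threshold $1/4$ computes NOR, and computes NOT if its inputs coincide. Take a Gap 3SAT formula with $M$ clauses. Represent the two literals of each variable by nodes that negate each other. For a clause $\ell_1\vee\ell_2\vee\ell_3$, add the nodes
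$$n_1=\mathrm{NOR}(\ell_1,\ell_2),\quad n_2=\mathrm{NOT}(n_1),\quad n_3=\mathrm{NOR}(n_2,\ell_3),\quad n_4=\mathrm{NOT}(n_3),\quad n_5=\mathrm{NOR}(n_4,n_5).$$
These five nodes can all be Boolean and correct exactly when some $\ell_j$ has value $1$. A satisfiable formula therefore gives a deterministic self-predicting policy.

In the other case, take any deterministic policy and read an assignment from the positive literal nodes. It falsifies at least $\delta M$ clauses. Each of these has an incorrect node among its own five nodes or the nodes of its variables, and each node is counted at most five times. So at least $\delta M/5$ states have shortfall above $\kappa\mu$. There are at most $2(6M/5+5M)\le13M$ states, which gives the claimed fraction.

(c) Read a value $p\le\kappa$ as $0$, a value $p\ge1-\kappa$ as $1$, and any other value as $\bot$. Replace each NOR gate by a node with threshold $1/4$. Two inputs reading $0$ give $m\le0.1$, and an input reading $1$ gives $m\ge0.45$. A correct node thus satisfies the gate.

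For a PURIFY gate whose input has value $p$, use two nodes that read this input twice, with thresholds $1/4$ and $3/4$. Follow each by a node with threshold $1/2$ that reads it twice, and use the latter nodes as the outputs. If all four nodes are correct, then:

- the first output reads $0$ for $p\le0.15$ and $1$ for $p\ge0.35$;
- the second output reads $0$ for $p\le0.65$ and $1$ for $p\ge0.85$.

At least one output is always Boolean, and both copy a Boolean input. Every $\epsilon$-self-predicting policy therefore solves the Pure-Circuit instance. ∎

## Appendix C: Proof for Learned Combiners

A *calibration state* for a function $C$ at $z$ has one action, which has feature $z$, has reward $C(z)$, and ends the episode. Its GVF is $z$ and its Bellman target is $C(z)$ under every policy and combiner.

### Proof of Theorem 2(a)

Let $C(z)=-|z|$, which is reversing, and let $\epsilon_0$ be its constant from Theorem 1(iii). Take an environment from part (a) or (c) of that theorem, with $P$ state-action pairs, and give it zero rewards. By Lemma 3, its GVFs lie in an interval $[-b,b]$ that depends only on $\gamma$.

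Put $\alpha=\epsilon_0/20$. Choose a finite rational grid $\Gamma\subset[-b,b]$ that comes within $\alpha/(L+1)$ of every point of the interval. Then fix $\epsilon>0$ and a rational $\lambda\in(0,1/2]$ with
$$\epsilon\le0.4\,\epsilon_0,\qquad\epsilon(|\Gamma|+1)\le\alpha^2,\qquad4b^2\lambda^2\le\epsilon.$$
In particular, $2b\lambda\le\alpha$. Add $N=\lceil P/\lambda^2\rceil$ calibration states for $C$ at each grid point. There are now at most $(|\Gamma|+1)N$ state-action pairs.

An $\epsilon$-stationary pair exists. Take $C$ together with a randomized self-predicting policy. Its residual is zero at calibration states and at most $2b$ in absolute value elsewhere, so its regression loss is at most $4b^2P/N\le\epsilon$.

Now let $(\hat C,\pi)$ be any $\epsilon$-stationary pair, and let $\Delta=\max_{[-b,b]}|\hat C-C|$. Some grid point has $|\hat C-C|\ge\Delta-\alpha$. Against the targets $B[\hat C\circ Q_F^\pi]$, the competitor $C$ has zero residual at calibration states and absolute residual at most $2b+\Delta$ elsewhere. Comparing sums of squared residuals gives
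$$N\max\{\Delta-\alpha,0\}^2\le P(2b+\Delta)^2+\epsilon(|\Gamma|+1)N.$$
Hence $\Delta\le\alpha+\lambda(2b+\Delta)+\alpha\le3\alpha+\Delta/2$, so $\Delta\le0.3\,\epsilon_0$. In the original environment, the shortfall of $\pi$ under $C$ is then at most $\epsilon+2\Delta\le\epsilon_0$. Both claims follow from Theorem 1(iii). The same construction works for any smaller fixed $\epsilon$ after decreasing $\lambda$. ∎

### Proof of Theorem 2(b)

A two-coloring *splits* a set if it uses both colors on it. Håstad (2001) proved that, for every $\zeta>0$, it is NP-hard to distinguish families of four-element sets that can all be split from families in which no coloring splits more than a $7/8+\zeta$ fraction. We take $\zeta=1/40$, so that this fraction is $9/10$. We may assume that every element belongs to some set.

Let $C_0(z)$ be the distance from $z$ to $Z=(-\infty,0]\cup\{4,6,7,8\}$, and put $c=1+4/\gamma$. The MDP has four kinds of states, and only the last has nonzero rewards.

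- Each *element* $i$ has actions $0$ and $1$, with features $-c$ and $-1$. Both end the episode. Let $p_i$ be the probability of action $1$.
- Each element has a *probe*, whose only action has feature $\gamma c$ and leads to that element. Its GVF is $4p_i$.
- Each *set* $e$ has one action, which has feature $5+\gamma c$ and leads to a uniform element of $e$. Its GVF is $5+\sum_{i\in e}p_i$.
- There is a calibration state for $C_0$ at each point of a fixed rational grid on $[0,9]$ with spacing at most $10^{-3}/(L+1)$.

The distribution $\nu$ gives mass $1/4$ to each kind. It is uniform on sets and on calibration states. It weights elements and probes in proportion to the number of sets containing the element, and weights an element's two actions equally. In this MDP, $Q^*=R$.

If a coloring splits every set, use it as a deterministic policy. All GVFs outside the calibration states then lie in $Z$, so $C_0\circ Q_F^\pi=Q^*$. The policy is greedy, and with exact GVFs the training loss is zero.

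Conversely, suppose a model with an $L$-Lipschitz combiner has loss at most $\epsilon$. Implied constants below depend only on $L$.

At pairs that end the episode, the error $E=\hat Q_F-Q_F^\pi$ equals the residual $\hat Q_F-B_F^\pi[\hat Q_F]$. At a probe or set, it differs from that residual by at most the mean of $|E(i,0)|+|E(i,1)|$ over successors $i$. The successor of a $\nu$-random probe or set is distributed as a $\nu$-random element. Jensen's inequality therefore gives $\|E\|=O(\sqrt\epsilon)$. The same argument gives $\|\hat Q-Q^*\|=O(\sqrt\epsilon)$. Since $\hat C$ is $L$-Lipschitz,
$$\|\hat C\circ Q_F^\pi-Q^*\|=O(\sqrt\epsilon).\tag{3}$$

Applying (3) on the fixed grid shows that $|\hat C-C_0|\le10^{-3}+O(\sqrt\epsilon)$ throughout $[0,9]$. Applying it to probes and sets then shows that the mean over sets $e$ of
$$W_e=C_0\Big(5+\sum_{i\in e}p_i\Big)+\sum_{i\in e}C_0(4p_i)$$
is at most $0.005+O(\sqrt\epsilon)$.

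Round each $p_i$ to a nearest bit $b_i$, so that $C_0(4p_i)=4|p_i-b_i|$. If this coloring does not split $e$, then $5+\sum_{i\in e}b_i$ is $5$ or $9$, where $C_0$ equals $1$. As $C_0$ is $1$-Lipschitz,
$$W_e\ge1-\sum_{i\in e}|p_i-b_i|+4\sum_{i\in e}|p_i-b_i|\ge1.$$
Every $W_e$ is non-negative, so the fraction of unsplit sets is at most $0.005+O(\sqrt\epsilon)$. For a small enough constant $\epsilon$, the coloring splits more than $9/10$ of the sets, which completes the reduction. ∎
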